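\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\norml}[2]{\lVert#1\rVert_{L_{#2}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf\Large On Parameter Oscillations with Closed-loop Reference Models:\\ A Sharp Cubic Variation Bound for Scalar Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop Reference Models (CRMs) are used to suppress oscillations in adaptive control, and their effect has been quantified by L-2 bounds on the derivatives of the adaptive parameters. Such bounds allow infinitely many oscillations of a fixed amplitude. In this paper we bound the number of oscillations itself. For a disturbance-free scalar plant, the gradient update law, and any bounded reference input, the parameters are shown to have finite cubic variation on $[0,\infty)$. They therefore converge without any excitation condition. The number of swings of size $\delta$ is at most $C(1+\rho)\delta^{-3}$, where $\rho$ is the effective learning rate. The constant $C$ is independent of the gains if the adaptation gain equals the magnitude of the CRM gain, or if the initial tracking error is zero. The same holds with projection when the projection set is a disc or has the ideal parameter in its interior. Examples for the law without projection show that the exponent three is optimal, and that so is the dependence on $\rho$ when $\rho$ is bounded away from zero. For controllable single-input plants of every higher order, the parameters can fail to converge.
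\end{abstract}

\section{Introduction}

Fast adaptation tends to make the parameters of an adaptive controller oscillate. A designer would like to know how many oscillations of a given size can occur, how this number depends on the gains, and whether the parameters ever come to rest. The usual Lyapunov function does not answer these questions, because it measures the distance to the ideal parameter and does not see motion around it. In this paper we answer them for direct Model Reference Adaptive Control (MRAC) of scalar plants.

Classical MRAC uses an Open-loop Reference Model (ORM) \cite{annbook}. In a Closed-loop Reference Model (CRM) the tracking error is fed back to the model through a gain $\ell$ \cite{lee97,lav12,ste10}. Transient bounds for this architecture are given in \cite{ste10,gib12,gib13}, and for a filtered version of it in \cite{yuc13}. The closest work is that of Gibson, Annaswamy and Lavretsky \cite{gib13}. Their main result, Theorem 5, concerns a scalar plant with parameter vector $\bar\theta$ and adaptation gain $\gamma$. It bounds $\int_{t_1}^\infty|\dot{\bar\theta}|^2dt$ independently of the gains, provided that projection is used, that $\gamma=|\ell|\ge1$, and that $|\ell|$ exceeds a threshold depending on $t_1>0$. This limits the high frequency content of $\bar\theta$. It does not limit the number of oscillations, as the function $\sin\log(1+t)$ shows.

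Convergence of the parameters has been studied separately. Under persistent excitation they converge to their ideal values; see \cite{annbook}, and \cite{jen18} for a treatment that includes CRMs. Boyd and Sastry \cite{boy86} show that if the reference input has a spectrum with too few frequencies, the parameter error approaches a subspace. Krsti\'c \cite{krs96} proves convergence to constants without excitation for a class of adaptive stabilizers, which is a regulation problem. We know of no earlier result that gives convergence of the gradient MRAC law for every bounded reference input, or that counts its oscillations.

In this paper we keep the scalar adaptive system of \cite{gib13} and strengthen its main theorem. We first obtain the gain-independent L-2 bound with no need for projection or for a threshold on $\ell$. We then prove that the cubic variation of $\bar\theta$ over the whole half line is at most
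\[
C(1+\rho),\qquad \rho=\frac{\gamma|k_p|}{|a_m+\ell|},
\]
where $k_p$ is the plant gain and $a_m$ is the pole of the reference model. The constant $C$ depends on the gains only through an upper bound on $\rho|e(0)|$, where $e$ is the tracking error. If projection is used, this second bound requires the mild condition in Definition~\ref{def:reg}. We also construct references for which the law without projection attains the exponent three and the factor $\rho$. Finally, we show that no such bound holds for the states accessible design of \cite{gib13} on controllable single-input plants of order two or more. Disturbances and unmodeled dynamics are not considered.

Section II describes the adaptive system and the measure of oscillation. Section III contains the upper bounds and the main result. Section IV gives the lower bounds, and Section V treats higher order plants.

\section{CRM-Based Adaptation for Scalar Plants}

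Consider the plant, reference model and control law
\be\label{sys}
\dot x=a_px+k_pu,\qquad \dot x_m=a_mx_m+k_mr-\ell e,\qquad u=\bar\theta^T\phi,
\ee
where $e=x-x_m$, $\bar\theta=(\theta,k)^T$ and $\phi=(x,r)^T$. We assume that $a_m<0$, $\ell\le0$ and $k_p,k_m\ne0$. The reference input $r$ is measurable with $|r|\le R$. The ORM is the case $\ell=0$, and $x_m^o$ denotes its state, with $x_m^o(0)=x_m(0)$. The update law is
\be\label{law}
\dot{\bar\theta}=-\gamma\sgn(k_p)e\phi
\qquad\text{or}\qquad
\dot{\bar\theta}=\operatorname{Proj}_\Omega\bigl(-\gamma\sgn(k_p)e\phi,\bar\theta\bigr),
\ee
with $\gamma>0$. The ideal parameter is $\bar\theta^*=k_p^{-1}(a_m-a_p,k_m)^T$. We write $|\cdot|$ for the Euclidean norm and set
\[
a=|a_m|,\qquad \lambda=|a_m+\ell|\ge a,\qquad g=\gamma|k_p|,\qquad \rho=g/\lambda,\qquad w=(w_1,w_2)^T=k_p(\bar\theta-\bar\theta^*).
\]
Up to the factor $|k_p|$, the ratio $\rho$ is the effective learning rate of \cite{gib12}. The closed loop is
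\be\label{cl}
\dot x=-ax+k_mr+w^T\phi,\qquad \dot e=-\lambda e+w^T\phi,\qquad \dot w=-ge\phi+\eta,
\ee
where $\eta$ is the correction due to projection. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\subsection{Projection and Stability}

The set $\Omega$ is closed and convex and contains $\bar\theta^*$. The projection operator \cite{pom92} is inactive in the interior of $\Omega$. When it acts, $\bar\theta$ lies on the boundary of a convex set containing $\Omega$, which is either $\Omega$ or a sublevel set within a fixed boundary layer. The operator then removes a fraction in $[0,1]$ of the outward normal component of the update. Hence both laws in \eqref{law} satisfy
\be\label{proj}
|\dot w|\le g|e||\phi|,\qquad w^T\eta\le0 .
\ee

\begin{defn}\label{def:reg}
The update law is \emph{regular} if there is a constant $d>0$, independent of the gains and of $r$, such that
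\[
w^T\eta\le-d\min\{1,|w|^2\}\,|\eta| .
\]
\end{defn}

The law without projection is regular, since $\eta=0$. With projection, in the $w$ coordinates, $\eta$ is an inward normal at $w$ to a convex set containing the origin. If $\bar\theta^*$ is interior to $\Omega$, this set contains a disc of some fixed radius $d$ about the origin, and $w^T\eta\le-d|\eta|$. If the set is itself a disc of radius $\varrho$, its center $w+\varrho\eta/|\eta|$ has norm at most $\varrho$, and $w^T\eta\le-|w|^2|\eta|/(2\varrho)$. Projection is therefore regular whenever $\bar\theta^*$ is interior, and the usual projection onto a disc is regular for every $\bar\theta^*\in\Omega$.

The standard Lyapunov function $W=|w|^2+ge^2$ satisfies
\be\label{lyap}
\dot W=-2g\lambda e^2+2w^T\eta\le-2g\lambda e^2 .
\ee
For fixed gains, $w$, $e$, $x_m$ and $x$ are thus bounded, and solutions are defined on $[0,\infty)$.

\subsection{A Measure of Oscillation}

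\begin{defn}
For $p\ge1$, the $p$-variation of a signal $f$ is
\[
\Var_p(f)=\sup\sum_i|f(s_i)-f(s_{i-1})|^p,
\]
where the supremum is over all finite increasing sequences in $[0,\infty)$. A \emph{swing of size $\delta$} is an interval $[s,t]$ with $|\bar\theta(t)-\bar\theta(s)|\ge\delta$. We denote by $N(\delta)$ the supremum of the number of such swings with disjoint interiors.
\end{defn}

Clearly $N(\delta)\le\delta^{-p}\Var_p(\bar\theta)$. For an interval $I$ we write $\osc_If=\sup_{s,t\in I}|f(t)-f(s)|$.

\section{Bounded Oscillations with CRM Adaptive Systems}

Fix a number
\be\label{E}
E\ge\max\{1,\ |e(0)|,\ \rho|e(0)|\}.
\ee
In this section $C$ denotes constants that depend only on $a_m$, $k_m$, $k_p$, $R$, $|x(0)|$, $|w(0)|$, $E$ and, where regularity is assumed, $d$. If $\gamma=|\ell|$ then $\rho\le|k_p|$, so one value of $E$ serves for all such gains. If $e(0)=0$, then $E=1$ serves for all $\gamma$ and $\ell$.

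\subsection{Bounds on the States}

The value $W(0)$ grows with $\gamma$ when $e(0)\ne0$. As in \cite{gib12,gib13}, we treat a short initial interval separately. A stopping time takes the place of the a priori bound that projection supplies in those papers.

\begin{lem}\label{lem:layer}
There is a finite $t_*\ge0$ such that $W(t_*)\le C$ and, for $0\le t\le t_*$,
\[
|x(t)|+|w(t)|\le C,\qquad |e(t)|\le|e(0)|\exp(-\lambda t/2).
\]
Moreover $\int_0^{t_*}|\dot w|\,dt\le C$.
\end{lem}

\begin{proof}
Put
\[
\Phi=|x(0)|+R+1,\qquad M=|w(0)|+2E\Phi+1,\qquad K_0=2E^2(a+|k_m|+M)\Phi .
\]
Let $t_*$ be the first time at which $ge^2\le K_0$, or $|x-x(0)|\ge1$, or $|w|\ge M$, with $t_*=\infty$ if there is none. If $t_*=0$ then $ge(0)^2\le K_0$ and we are done.

Otherwise, on $[0,t_*)$ we have $|\phi|\le\Phi$ and $g|e(t)||e(0)|>K_0$. Hence
\[
\lambda|e(t)|>\frac{K_0}{\rho|e(0)|}\ge2M\Phi\ge2|w^T\phi| .
\]
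By \eqref{cl}, $\frac{d}{dt}|e|\le-\lambda|e|/2$, which gives the bound on $e$. By \eqref{proj}, $\int_0^{t_*}|\dot w|\,dt\le2\rho|e(0)|\Phi\le2E\Phi$. For $0<t<t_*$,
\[
K_0<ge(0)^2\exp(-\lambda t)\le\rho e(0)^2/t\le E^2/t,
\]
so $t_*\le E^2/K_0$. Since $|\dot x|\le(a+|k_m|+M)\Phi$, we obtain $|x(t_*)-x(0)|\le1/2$. Also $|w(t_*)|\le M-1$. The condition met at $t_*$ is therefore $ge^2\le K_0$, and $W(t_*)\le M^2+K_0$.
\end{proof}

\begin{lem}\label{lem:energy}
For all $t\ge0$,
\be\label{sup}
|w|\le C,\qquad |x_m-x_m^o|\le2|e(0)|+C\rho^{-1/2},\qquad |\phi|^2+e^2\le C(1+\rho^{-1}).
\ee
Furthermore
\be\label{int}
\int_{t_*}^\infty e^2dt\le\frac{C}{g\lambda},\qquad \int_{t_*}^\infty|\dot w|^2dt\le C(1+\rho).
\ee
If the law is regular, then also $\int_{t_*}^\infty|w|^2|\eta|\,dt\le C$.
\end{lem}

\begin{proof}
Lemma \ref{lem:layer} and \eqref{lyap} give $W\le C$ on $[t_*,\infty)$, and hence the bound on $w$. Integrating \eqref{lyap} gives the first bound in \eqref{int} and the assertion about $\eta$. Next,
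\be\label{conv}
x_m(t)-x_m^o(t)=(\lambda-a)\int_0^t\exp(-a(t-s))\,e(s)\,ds .
\ee
Times $s\le t_*$ contribute at most $2|e(0)|$. By the Cauchy--Schwarz inequality, later times contribute at most $C\lambda(g\lambda)^{-1/2}=C\rho^{-1/2}$. The last bound in \eqref{sup} follows, because $|x_m^o|\le C$ and $e^2\le C/g\le C/(a\rho)$ after $t_*$. Finally, \eqref{proj} gives
\[
\int_{t_*}^\infty|\dot w|^2dt\le Cg^2(1+\rho^{-1})/(g\lambda)=C(1+\rho).\qedhere
\]
\end{proof}

\subsection{Bounds on the Steady-State Gain Mismatch}

The estimates above do not use the fact that one entry of $\phi$ is a filtered version of the other. To exploit this, define
\be\label{D}
D=k_mw_1+aw_2=k_m(a_p+k_p\theta)-a_mk_pk .
\ee
If $a_p+k_p\theta\neq0$, then $D=0$ says that the loop with frozen parameters has the same gain at zero frequency as the reference model. The next proof integrates by parts in the manner of the classical Gagliardo--Nirenberg inequality $\int\dot f^4\le9\norml{f}{\infty}^2\int\ddot f^2$ for compactly supported $f$. No derivative of $r$ is taken.

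\begin{lem}\label{lem:key}
If the law is regular, then
\[
\int_{t_*}^\infty D^4x^2\,dt\le C\,\frac{(1+\rho)^2}{\rho}.
\]
\end{lem}

\begin{proof}
The reference model can be written as $k_mr=\dot x_m+ax-\lambda e$. Substituting this in $k_m(\dot e+\lambda e)=k_mw_1x+w_2k_mr$ gives
\be\label{id1}
Dx=k_m\dot e-w_2\dot x_m+\lambda(k_m+w_2)e .
\ee
Let $Q=k_mx_me-\frac12w_2x_m^2$. Multiplying \eqref{id1} by $x_m=x-e$, we obtain
\be\label{id2}
Dx^2=\dot Q+\tfrac12\dot w_2x_m^2-k_me\dot x_m+Dex+\lambda(k_m+w_2)(ex-e^2).
\ee
Put $\eta_D=k_m\eta_1+a\eta_2$. The reference model and the update law give
\[
e\dot x_m=-aex+k_mer+\lambda e^2,\qquad er=\frac{\eta_D-\dot D}{ag}-\frac{k_m}{a}ex .
\]
Thus \eqref{id2} becomes
\be\label{id3}
Dx^2=\dot Q+\frac{k_m^2}{ag}(\dot D-\eta_D)+\tfrac12\dot w_2x_m^2+\alpha ex-\lambda(2k_m+w_2)e^2,
\ee
where $\alpha=D+ak_m+k_m^3/a+\lambda(k_m+w_2)$ satisfies $|\alpha|\le C\lambda$.

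Multiply \eqref{id3} by $D^3$ and set $H=D^3Q+k_m^2D^4/(4ag)$. We have $|D|\le C|w|\le C$, $|\dot D|\le C|\dot w|$ and $|Q|+x_m^2\le C(x^2+e^2)$. Therefore
\[
D^4x^2\le\dot H+C\left(D^2|\dot w|(x^2+e^2)+\lambda D^2|ex|+\lambda e^2+\frac{|w|^2|\eta|}{g}\right).
\]
By Young's inequality, with a larger constant $C'$,
\[
CD^2|\dot w|x^2\le\tfrac14D^4x^2+C'x^2|\dot w|^2,\qquad
C\lambda D^2|ex|\le\tfrac14D^4x^2+C'\lambda^2e^2,
\]
and $D^2|\dot w|e^2\le C'(e^2|\dot w|^2+e^2)$. Since $\lambda\ge a$, it follows that
\[
\tfrac12D^4x^2\le\dot H+C\left((x^2+e^2)|\dot w|^2+\lambda^2e^2+\frac{|w|^2|\eta|}{g}\right).
\]
Integrate over $[t_*,T]$, and use Lemma \ref{lem:energy} together with $1/g\le1/(a\rho)$. The boundary terms are at most $C(1+\rho^{-1})$. The three remaining terms contribute at most $C(1+\rho^{-1})(1+\rho)$, $C/\rho$ and $C/\rho$. Letting $T\to\infty$ completes the proof.
\end{proof}

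\subsection{Bounds on Parameter Oscillations}

Lemma \ref{lem:key} controls the motion of $w_1$ away from the line $D=0$. The monotone quantity $W$ controls the remaining motion through the following lemma, which involves no dynamics.

\begin{lem}\label{lem:geom}
Let $w:I\to\mathbb R^2$ and $z:I\to\mathbb R$ be absolutely continuous on a compact interval $I$. Put $W=|w|^2+z^2$, $D=k_mw_1+aw_2$ and
\[
F=D^2|\dot w_1|+z^2\bigl(|\dot w|+3|\dot z|\bigr)+\Bigl|\frac{d}{dt}W^{3/2}\Bigr| .
\]
Then $(\osc_Iw)^3\le C\int_IF\,dt$, where $C$ depends only on $a$ and $k_m$.
\end{lem}

\begin{proof}
Both sides are homogeneous of degree three in $(w,z)$. It suffices to show that $\int_IF\le1$ implies $\osc_Iw\le C$.

If $|z|\ge1$ throughout $I$, then $\int_I|\dot w|\le1$ and we are done. Otherwise $|z|^3\le2$ on $I$, because the total variation of $|z|^3$ is at most one. Also $(\osc_IW)^{3/2}\le\osc_I(W^{3/2})\le1$. Hence
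\be\label{annulus}
\osc_I(|w|^2)\le3 .
\ee
For a continuous real function $f$ on a compact interval,
\be\label{square}
\osc(f^2)\ge\tfrac12\max|f|\cdot\osc f\ge\tfrac14(\osc f)^2 .
\ee
Indeed, $\osc f\le2\max|f|$ always holds. If $f$ has a zero then $\osc(f^2)=\max f^2$, and otherwise $\osc(f^2)=(\max|f|+\min|f|)\osc f$.

Consider first a compact interval $J\subset I$ on which $|D|\ge1$. Then
\[
\osc_Jw_1\le\int_J|\dot w_1|\le\int_J|D||\dot w_1|\le1 .
\]
Let $m=\max_J|w_2|$. From $|w_1|\le(|D|+am)/|k_m|$ we get $\osc_J(w_1^2)\le2(1+am)/|k_m|$. Now \eqref{annulus} and \eqref{square} give
\[
\tfrac12m\,\osc_Jw_2\le3+2(1+am)/|k_m| .
\]
This bounds $\osc_Jw_2$ when $m\ge1$, while $\osc_Jw_2\le2$ when $m<1$. Thus $\osc_Jw\le C$ for every such $J$.

If $|D|\ge1$ throughout $I$, take $J=I$. Otherwise every point at which $|D|>1$ is joined by such an interval $J$ to a point at which $|D|=1$. Consequently $|D|\le C$ on $I$. The complementary coordinate $S=aw_1-k_mw_2$ satisfies
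\[
S^2+D^2=(a^2+k_m^2)|w|^2 .
\]
By \eqref{annulus}, $\osc_I(S^2)\le C$, and by \eqref{square}, $\osc_IS\le C$. Since $D$ and $S$ are independent linear functions of $w$, we conclude that $\osc_Iw\le C$.
\end{proof}

These lemmas lead to our main theorem.

\begin{thm}\label{thm:main}
Consider the adaptive system \eqref{sys} with either law in \eqref{law}, any gains $\gamma>0$ and $\ell\le0$, and any measurable reference input with $|r|\le R$. The following hold with a constant $C$ that depends only on the quantities listed after \eqref{E}.
\begin{itemize}
\item[(i)] For all $t\ge0$, $|\bar\theta(t)-\bar\theta^*|\le C$ and $|x_m(t)-x_m^o(t)|\le2|e(0)|+C\rho^{-1/2}$.
\item[(ii)] For all $t_1\ge0$,
\be\label{l2}
\int_{t_1}^\infty|\dot{\bar\theta}|^2dt\le C(1+\rho)+C\rho^2e(0)^2\lambda\exp(-\lambda t_1).
\ee
\item[(iii)] If the law is regular, then
\be\label{cubic}
\Var_3(\bar\theta)\le C(1+\rho),\qquad\text{and so}\qquad N(\delta)\le\frac{C(1+\rho)}{\delta^3}\quad\text{for all }\delta>0 .
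\ee
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is contained in \eqref{sup}. On $[0,t_*]$, Lemma \ref{lem:layer} and \eqref{proj} give $|\dot w|^2\le Cg^2e(0)^2\exp(-\lambda t)$. Integrating this and adding \eqref{int} proves (ii).

For (iii), take $z=\sqrt g\,e$ in Lemma \ref{lem:geom}. We estimate the integral of each term of $F$ over $[t_*,\infty)$. Since $\dot w_1=-gex+\eta_1$, Lemmas \ref{lem:energy} and \ref{lem:key} give
\[
\int D^2|\dot w_1|\le\Bigl(\int g^2e^2\Bigr)^{1/2}\Bigl(\int D^4x^2\Bigr)^{1/2}+C\int|w|^2|\eta|
\le C\sqrt\rho\;\frac{1+\rho}{\sqrt\rho}+C\le C(1+\rho).
\]
On the same half line, $|z|\le C$, $\int z^2\le C/\lambda$ and $\sqrt g\,|\phi|\le C\sqrt{\lambda(1+\rho)}$. Using $|\dot w|\le\sqrt g\,|z||\phi|$ and $\dot z=-\lambda z+\sqrt g\,w^T\phi$, we find
\[
\int z^2\bigl(|\dot w|+3|\dot z|\bigr)\le\frac C\lambda\Bigl(\lambda+\sqrt{\lambda(1+\rho)}\Bigr)\le C(1+\rho).
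\]
The last term of $F$ contributes at most $W(t_*)^{3/2}\le C$, because $W$ is nonincreasing.

Summing Lemma \ref{lem:geom} over the intervals of any partition shows that the cubic variation of $w$ on $[t_*,\infty)$ is at most $C(1+\rho)$. On $[0,t_*]$ it is at most $(\int_0^{t_*}|\dot w|)^3\le C$. An interval that contains $t_*$ can be split there at the cost of a factor of four. This proves \eqref{cubic}.
\end{proof}

\begin{cor}\label{cor:tuning}
Let $\gamma=|\ell|>0$. There is a constant $C$, independent of $\gamma$ and of the reference input subject to $|r|\le R$, such that
\[
\int_{t_1}^\infty|\dot{\bar\theta}|^2dt\le C(1+t_1^{-1})\qquad\text{for every }t_1>0 .
\]
If the law is regular, then also $\Var_3(\bar\theta)\le C$.
\end{cor}

\begin{proof}
Use $\rho\le|k_p|$ and $\lambda\exp(-\lambda t_1)\le1/t_1$ in Theorem \ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:conv}
For a regular law, any gains $\gamma>0$ and $\ell\le0$, and any bounded reference input, $\bar\theta(t)$ converges as $t\to\infty$. If $x_m^o\notin\mathcal L_2$, the limit lies on the line $D=0$.
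\end{cor}

\begin{proof}
Since $N(\delta)$ is finite for every $\delta>0$, the Cauchy criterion holds. If the limit of $D$ is nonzero, then $x\in\mathcal L_2$ by Lemma \ref{lem:key}. As $e\in\mathcal L_2$, \eqref{conv} shows that $x-x_m^o\in\mathcal L_2$. Hence $x_m^o\in\mathcal L_2$.
\end{proof}

\begin{rem}
The first bound in Corollary \ref{cor:tuning} is the gain-independent estimate of \cite[Theorem 5]{gib13}, with a different constant and with neither projection nor a threshold on $\ell$ required. When $e(0)=0$, parts (i) and (ii) of Theorem \ref{thm:main} need only the usual Lyapunov argument; compare \cite{gib12,yuc13}. The principal addition is part (iii).
\end{rem}

\begin{rem}
The cubic variation bound includes the initial interval, which a gain-independent L-2 bound cannot do. To see this, take the law without projection, $e(0)x(0)\ne0$, and $\gamma=|\ell|\to\infty$. By \eqref{sup}, $\dot x$ and $w^T\phi$ are uniformly bounded. On $[0,1/\lambda]$ we then have $x=x(0)+O(1/\lambda)$ and $e=e(0)\exp(-\lambda t)+O(1/\lambda)$. So $\int_0^{1/\lambda}\dot\theta^2dt$ grows linearly in $\gamma$.
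\end{rem}

\section{Sharpness of the Bounds}

In this section the law without projection is used. The constants $c$ and $C$, with or without subscripts, are positive and depend only on $a_m$, $k_m$, $k_p$ and $R>0$.

\subsection{A Family of Slowly Varying References}

Fix a nonzero smooth function $\beta$ with $0\le\beta\le1$ and compact support in $(0,1)$. Let $T_0\ge0$, and let $(\omega_j)_{j\ge1}$ be a finite or infinite sequence in $(0,1]$. Set $T_j=T_{j-1}+1/\omega_j$ and $I_j=[T_{j-1},T_j]$. Define
\be\label{ref}
h(t)=h_0\Bigl(1+\sum_j\beta\bigl(\omega_j(t-T_{j-1})\bigr)\Bigr),\qquad r=ah+\dot h,\qquad h_0=\frac{R}{2a+\max|\beta'|}.
\ee
Then $|r|\le R$, and each derivative of $r$ has a bound that is independent of the sequence. We use the initial condition
\be\label{ic}
x(0)=x_m(0)=k_mh_0,\qquad w(0)=\frac a2\,\frac{(a,-k_m)^T}{\sqrt{a^2+k_m^2}},
\ee
which depends on neither the gains nor the sequence. With it, $x_m^o=k_mh$.

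\begin{lem}\label{lem:lower}
There are constants $c_0$ and $C_1$ with the following property. If $\sum_j\omega_j^3\le c_0\rho$, then there are numbers $\mathcal E_j\ge0$ such that
\be\label{low}
\omega_j\le C_1\bigl(\osc_{I_j}\bar\theta+\mathcal E_j\bigr),\qquad \sum_j\mathcal E_j\le C_1/\rho .
\ee
\end{lem}

\begin{proof}
Let $\tilde x=x-x_m^o$. From \eqref{lyap} and \eqref{conv},
\be\label{small}
|w|\le\frac a2,\qquad \norml{e}{2}^2\le\frac{a^2}{8g\lambda},\qquad \norml{\tilde x}{2}\le\Bigl(1+\frac{\lambda-a}{a}\Bigr)\norml{e}{2}=\frac\lambda a\norml{e}{2}.
\ee
Hence the numbers $\mathcal E_j=\int_{I_j}(\lambda^2e^2+\tilde x^2)\,dt$ satisfy the second inequality in \eqref{low}.

We first show that $w(T_j)$ stays away from zero. Put $\phi^o=(x_m^o,r)^T$ and
\[
q=a+\frac{\dot h}{h},\qquad v=\frac{(q,-k_m)^T}{\sqrt{q^2+k_m^2}},\qquad \kappa=-\frac{k_m\dot q}{h\,(q^2+k_m^2)^{3/2}} .
\]
Since $\phi^o=h\,(k_m,q)^T$, we have $v^T\phi^o=0$ and $\dot v=-\kappa\phi^o$. The function $\kappa$ vanishes outside the interiors of the $I_j$, and $|\kappa|+|\dot\kappa|\le C\omega_j^2$ on $I_j$. Therefore
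\[
\norml{\kappa}{2}^2+\norml{\dot\kappa}{2}^2\le C\sum_j\omega_j^3\le Cc_0\rho,
\]
with $C$ independent of $c_0$. By \eqref{cl}, the function $P=v^Tw+\kappa e$ satisfies
\[
\dot P=-gv_1e\tilde x+\kappa w_1\tilde x+(\dot\kappa-\lambda\kappa)e,\qquad P(0)=a/2 .
\]
The Cauchy--Schwarz inequality and \eqref{small} give $\int_0^\infty|\dot P|\,dt\le a/8+C\sqrt{c_0}$. Choose $c_0$ so that this is at most $a/4$. Then $|w(T_j)|\ge P(T_j)\ge a/4$ for every $j$.

We next show that $w$ must move on $I_j$. Let $\bar w=w(T_j)$, $\bar D=D(T_j)$ and $\delta_j=\osc_{I_j}\bar\theta$. On $I_j$,
\[
\bar Dh+\bar w_2\dot h=\bar w^T\phi^o=\dot e+\lambda e-w_1\tilde x+(\bar w-w)^T\phi^o .
\]
Multiply by $\omega_j\chi(\omega_j(t-T_{j-1}))$, where $\chi$ is $\beta$ or $\beta'$, and integrate over $I_j$. Integrate the term with $\dot e$ by parts, and use $\omega_j\le1$ and $\lambda\ge a$. This gives
\[
\Bigl|\bar D\int_0^1(1+\beta)\chi+\omega_j\bar w_2\int_0^1\beta'\chi\Bigr|
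\le C\delta_j+C\omega_j\int_{I_j}\bigl(\lambda|e|+|\tilde x|\bigr)dt
\le C\bigl(\delta_j+\sqrt{\omega_j\mathcal E_j}\bigr).
\]
Since $\int\beta'\beta=\int(1+\beta)\beta'=0$, the choice $\chi=\beta$ bounds $|\bar D|$, and the choice $\chi=\beta'$ bounds $\omega_j|\bar w_2|$. Also $a/4\le|\bar w|\le C(|\bar D|+|\bar w_2|)$. Hence $\omega_j\le C(\delta_j+\sqrt{\omega_j\mathcal E_j})$, and Young's inequality yields \eqref{low}.
\end{proof}

\subsection{Lower Bounds on Parameter Oscillations}

\begin{thm}\label{thm:lower}
Consider \eqref{sys} with the law without projection and the initial condition \eqref{ic}. There is a constant $c>0$ such that the following hold for all $\gamma>0$, $\ell\le0$ and $t_1\ge0$.
\begin{itemize}
\item[(i)] For each $0<\delta\le c\min\{1,\rho\}$ there is a smooth reference input with $|r|\le R$ for which
\[
N(\delta)\ge\frac{c\rho}{\delta^3}\qquad\text{and}\qquad\int_{t_1}^\infty|\dot{\bar\theta}|^2dt\ge c\rho .
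\]
\item[(ii)] There is a smooth reference input with $|r|\le R$ for which $\Var_p(\bar\theta)=\infty$ for every $1\le p<3$.
\end{itemize}
\end{thm}

\begin{proof}
For (i), use \eqref{ref} with $T_0=t_1$ and with $J=\lfloor c_0\rho/\omega^3\rfloor$ terms, all equal to $\omega=2C_1\delta$. If $c$ is small, then $\omega\le1$ and $J\ge c_0\rho/(2\omega^3)$. By \eqref{low}, at most $C_1/(\rho\delta)$ indices have $\mathcal E_j>\delta$. This number is at most $C(\delta/\rho)^2J$, which is at most $J/2$ for small $c$. Every other index has $\osc_{I_j}\bar\theta\ge\delta$, and hence $\int_{I_j}|\dot{\bar\theta}|^2dt\ge\omega\delta^2$. Summing over these indices gives both claims, after reducing $c$ if necessary.

For (ii), take $\omega_j=\sigma j^{-1/3}/\log(j+1)$, with $\sigma>0$ so small that $\omega_j\le1$ and $\sum_j\omega_j^3\le c_0\rho$. For $1\le p<3$ we have $\sum_j\omega_j^p=\infty$ and $\sum_j\mathcal E_j^p<\infty$. By \eqref{low}, $\sum_j(\osc_{I_j}\bar\theta)^p=\infty$.
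\end{proof}

\begin{rem}
Let $\rho$ be bounded away from zero. For the initial condition \eqref{ic} and small $\delta$, Theorems \ref{thm:main} and \ref{thm:lower} give, up to constant factors,
\[
\sup_{|r|\le R}N(\delta)\asymp\frac{\gamma}{|a_m+\ell|}\,\delta^{-3},\qquad
\sup_{|r|\le R}\int_{t_1}^\infty|\dot{\bar\theta}|^2dt\asymp\frac{\gamma}{|a_m+\ell|}.
\]
As $\gamma\to\infty$, the worst-case number of swings of a fixed small size thus grows like $\gamma$ with the ORM, grows like $\sqrt\gamma$ when $|\ell|=\sqrt\gamma$, and stays bounded when $|\ell|=\gamma$. In particular, a gain $|\ell|$ of at least the order $\gamma$, as proposed in \cite{gib13}, is necessary for a bounded count.
\end{rem}

\begin{rem}
The examples satisfy $|w|\le a/2$. They are therefore also solutions of the law with projection if the closed disc of radius $a/(2|k_p|)$ about $\bar\theta^*$ lies in the interior of $\Omega$.
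\end{rem}

\section{Higher Order Plants with Accessible States}

The L-2 bounds are extended to higher order plants in \cite[Section IV]{gib13}. We show that Theorem \ref{thm:main}(iii) has no such extension, whatever the exponent. With a single input and no projection, the design in \cite{gib13} is
\be\label{nsys}
\begin{gathered}
\dot x=Ax+b\Lambda u,\qquad \dot x_m=A_mx_m+br-Le,\qquad u=\Theta x+Kr,\\
L=-A_m-\lambda I,\qquad [\dot\Theta\ \ \dot K]=-\tfrac\gamma2(b^Te)\,\phi^T,
\end{gathered}
\ee
where $x\in\mathbb R^n$, $e=x-x_m$ and $\phi=(x^T,r)^T$. Here $A_m$ is Hurwitz, $\Lambda>0$, $A+b\Lambda\Theta^*=A_m$ and $\Lambda K^*=1$. Let $w=\Lambda[\Theta-\Theta^*\ \ K-K^*]^T$.

Slow rotation of an unexcited direction is a familiar way to move a gradient estimate when the regressor can be assigned freely. Below it is produced within the closed loop, and the other directions are controlled by the Gramian argument used for persistent excitation \cite{annbook,boy86}.

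\begin{thm}\label{thm:n}
Let $n\ge2$, let $(A_m,b)$ be controllable, and fix $\gamma,\lambda>0$. For every sufficiently small $\epsilon>0$ there are a smooth reference input, bounded together with each of its derivatives, and an initial condition with $e(0)=0$ and $|w(0)|=\epsilon$, such that the solution of \eqref{nsys} has $\dot w\in\mathcal L_2$ while $w(t)$ has no limit. In particular $\Var_p(w)=\infty$ for every $p\ge1$.
\end{thm}

\begin{proof}
Constants in this proof may depend on the system and the gains, but not on $t$ or on $\epsilon\in(0,1]$.

\emph{Construction.} Write $\mathcal Jh=(h,\dot h,\dots,h^{(n)})^T$. The controllable canonical form gives an invertible matrix $\mathcal T$ such that, for every smooth $h$, the vector $\phi^o=(x_m^{oT},r)^T=\mathcal T\mathcal Jh$ satisfies $\dot x_m^o=A_mx_m^o+br$. Choose
\[
h(t)=\cos\tau(t)+h_1(t),\qquad \tau(t)=\int_0^t\nu(s)\,ds,\qquad \nu(t)=2+\sin\bigl(\epsilon\log(1+t)\bigr),
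\]
where $h_1(t)=\sum_{j=1}^{\lfloor n/2\rfloor-1}\cos((j+3)t)$, with the constant $1$ added if $n$ is odd. Let $\Xi$ be the monic polynomial of degree $n-2$ with $\Xi(d/dt)h_1=0$.

For $y\in\mathbb R^{n+1}$, define the polynomial $\Pi_y$ of degree at most $n$ by the identity $y^T\mathcal T\mathcal J=\Pi_y(d/dt)$. Let $\mathbf v(\nu)$ be the unit vector whose polynomial is a positive multiple of $(s^2+\nu^2)\Xi(s)$. It is smooth in $\nu$, and $\mathbf v(1)\ne\mathbf v(3)$. Put $v(t)=\mathbf v(\nu(t))$, and take $x(0)=x_m(0)=x_m^o(0)$ and $w(0)=\epsilon v(0)$.

\emph{Energy bounds.} Since $\dot e=-\lambda e+b\,w^T\phi$ and $e(0)=0$, we have $e=b\zeta$ with
\[
\dot\zeta=-\lambda\zeta+w^T\phi,\qquad \dot w=-g\zeta\phi,\qquad g=\gamma\Lambda|b|^2/2 .
\]
The computation \eqref{lyap} applies with $\zeta$ in place of $e$. With $\tilde x=x-x_m^o$, the signal $\xi=\tilde x-b\zeta$ satisfies $\dot\xi=A_m\xi+(A_m+\lambda I)b\zeta$ and $\xi(0)=0$. Hence
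\be\label{nsmall}
|w|\le\epsilon,\qquad |\phi|\le C,\qquad |\dot w|\le C|\zeta|\le C,\qquad \norml{\zeta}{2}+\norml{\tilde x}{2}\le C\epsilon .
\ee
In particular $\dot w\in\mathcal L_2$.

\emph{The component orthogonal to $v$.} Let $\mu(t)=\epsilon/(1+t)$, so that $\norml{\mu}{2}=\epsilon$. Freeze the frequency at time $t$ by setting
\[
\hat h_t(s)=\cos\bigl(\tau(t)+\nu(t)s\bigr)+h_1(t+s),\qquad \psi_t=\mathcal T\mathcal J\hat h_t .
\]
Each derivative of $\nu$ of positive order is $O(\mu)$. Therefore
\be\label{frozen}
|\phi^o(t+s)-\psi_t(s)|\le C\mu(t)\qquad(0\le s\le1).
\ee
The function $\hat h_t$ is a sum of $n$ exponentials with nonzero coefficients and distinct exponents. Thus $y^T\psi_t$ vanishes on an open interval if and only if $\Pi_y$ vanishes at these exponents, that is, if and only if $y$ is a multiple of $v(t)$. With $\beta$ as in Section IV, the matrix
\[
G_t=\int_0^1\beta(s)\psi_t(s)\psi_t(s)^Tds
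\]
therefore has kernel $\mathbb Rv(t)$. It depends continuously on $\nu(t)\in[1,3]$ and on $\tau(t)$ and $t$ modulo $2\pi$, and its kernel is one-dimensional for all values of these three parameters. By compactness, $w_\perp=w-(v^Tw)v$ satisfies $|w_\perp(t)|\le C|G_tw(t)|$.

For $0\le s\le1$, \eqref{nsmall} and \eqref{frozen} give
\[
\bigl|\psi_t(s)^Tw(t)-(\dot\zeta+\lambda\zeta)(t+s)\bigr|\le C\Bigl(\mu(t)+|\tilde x(t+s)|+\int_t^{t+1}|\zeta|\Bigr).
\]
Insert this in $G_tw(t)$ and integrate the term with $\dot\zeta$ by parts, to obtain
\[
|w_\perp(t)|\le C\Bigl(\mu(t)+\int_t^{t+1}\bigl(|\zeta|+|\tilde x|\bigr)\Bigr).
\]
It follows that $\norml{w_\perp}{2}\le C\epsilon$. As $\dot w_\perp$ is bounded, $w_\perp(t)\to0$.

\emph{The component along $v$.} Let $P=v^Tw$. Since $\dot v^Tv=0$,
\[
\dot P=\dot v^Tw_\perp-g\zeta\,v^T\phi .
\]
Here $|\dot v|\le C\mu$, and $|v^T\phi|\le C\mu+|\tilde x|$ by \eqref{frozen} at $s=0$. The Cauchy--Schwarz inequality gives $\int_0^\infty|\dot P|\,dt\le C\epsilon^2$. Since $P(0)=\epsilon$, for small $\epsilon$ the function $P$ has a limit $P_\infty\ge\epsilon/2$. Consequently $w(t)-P_\infty\mathbf v(\nu(t))\to0$. The frequency $\nu(t)$ takes each of the values $1$ and $3$ at arbitrarily large times, so $w$ has no limit.
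\end{proof}

\begin{rem}
Since $|w|\le\epsilon$, projection does not remove this behavior when the ideal parameters are interior to the projection sets.
\end{rem}

\section{Conclusions}

For scalar plants with a regular update law, the adaptive parameters have finite cubic variation under every bounded reference input, and so they converge. With $\gamma=|\ell|$ the bound is independent of the gains and covers the initial transient. For the law without projection, the exponent three cannot be lowered, and the worst-case number of small swings is proportional to $\gamma/|a_m+\ell|$ for the initial condition of Section IV when this ratio is bounded away from zero. For controllable single-input plants of higher order, the parameters of the corresponding design can oscillate forever even though their derivatives are square integrable.

\end{document}
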